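\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tow}{\mathrm{tow}}

\title{The Last Success Problem with Samples:\\ How Long Must a Hard Instance Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the last success problem with samples, one tries to stop on the last success among $n$ independent Bernoulli trials, knowing only $m$ samples from each. For $m=1$, the guarantee $1/4$ of Yoshinaga and Kawase is best possible if it has to hold for all $n$. We study how far it can be improved for a given $n$. Fix $m$, and assume that the sum of the odds is at least $2m^2$; for $m=1$, any fixed lower bound greater than $(\sqrt3-1)/2$ suffices. Let $L$ be the $m$-fold iterated logarithm of $n$. We prove that, for large $n$, the optimal guarantee of a randomized policy exceeds $(m/(m+1))^{m+1}$ by at least $\exp(-O(\sqrt L))$ and at most $O(\log L/\sqrt L)$. Hence the number of trials needed to force the guarantee within $\epsilon$ of its limit has tower height exactly $m$: an $m$-fold exponential of a polynomial in $1/\epsilon$ suffices, and no $(m-1)$-fold exponential of a polynomial does. In particular, one sample yields a winning probability of $1/4+n^{-o(1)}$.
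\end{abstract}

\section{Introduction}
Suppose that you are hiking toward a dry summit and want to fill your bottle at the last spring that is running today. Your only information is a few reports in which earlier hikers listed the springs they found running. You could simply count the reported successes that still lie ahead. But the reports also tell you \emph{where} these successes were. How much is this extra information worth?

This is a question about the \emph{last success problem}, in which we observe $n$ independent Bernoulli trials and win if we stop on the last success. When the success probabilities $p_1,\dots,p_n$ are known, the optimal policy of Bruss wins with probability at least $1/e$, provided that the sum of the odds $\sum_i p_i/(1-p_i)$ is at least one~\cite{B00,B03}. Yoshinaga and Kawase~\cite{YK} studied the model in which only $m$ samples of each trial are available. For $m=1$, their \emph{after the second last success (ASLS)} policy guarantees $1/4$ whenever the sum of the odds is at least $(\sqrt3-1)/2$. This matches the following bound.

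\begin{thm}[Nuti and Vondr\'ak~\cite{NV}]\label{thm:NV}
Let $m=1$ and $\epsilon>0$. No randomized policy wins with probability at least $1/4+\epsilon$ on all instances, of all lengths, in which some success is certain.
\end{thm}

In this theorem, the length of the instance may depend on $\epsilon$. A policy, however, knows the length. The theorem leaves open whether the room for improvement is negligible, say of order $1/n$, or whether it persists for very long instances.

\paragraph*{Our Contributions}
Let $V_{m,R}(n)$ be the best winning probability that a randomized policy with $m$ samples can guarantee on all instances with $n$ trials whose sum of the odds is at least $R$. Put
\[
v_m=\Big(\frac{m}{m+1}\Big)^{m+1},
\]
so that $v_1=1/4$. We write $\log^{(m)}$ for the $m$-fold iterated binary logarithm, and $\tow_m$ for its inverse: $\tow_0(x)=x$ and $\tow_{m+1}(x)=2^{\tow_m(x)}$. A pair $(m,R)$ with $m\ge1$ is \emph{admissible} if $2m^2\le R\le\infty$, or if $m=1$ and $R>(\sqrt3-1)/2$.

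Our main result is that $v_m$ can be beaten by a margin that decays extremely slowly.

\begin{thm}\label{thm:lower}
For every admissible $(m,R)$ there is a constant $C$ such that, for all sufficiently large $n$,
\[
V_{m,R}(n)\ge v_m+\exp\Big(-C\sqrt{\log^{(m)}n}\Big).
\]
\end{thm}

An explicit distribution of instances shows that the number of logarithms is correct.

\begin{thm}\label{thm:upper}
For every $m\ge1$ there is a constant $C$ such that, for all $R\in[0,\infty]$ and all sufficiently large $n$,
\[
V_{m,R}(n)\le v_m+C\,\frac{\log^{(m+1)}n}{\sqrt{\log^{(m)}n}}.
\]
\end{thm}

Appending trials of probability zero shows that $V_{m,R}(n)$ is non-increasing in $n$. We can therefore restate the two theorems as bounds on the length of hard instances.

\begin{cor}\label{cor}
Fix an admissible $(m,R)$, and let $n(\epsilon)$ be the least $n$ with $V_{m,R}(n)\le v_m+\epsilon$. There are constants $c,C>0$ such that, for all sufficiently small $\epsilon>0$,
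\[
\tow_m\big(c\log^2(1/\epsilon)\big)\le n(\epsilon)\le\tow_m\big(C\epsilon^{-2}\log^2(1/\epsilon)\big).
\]
\end{cor}

The lower bound equals $\tow_{m-1}((1/\epsilon)^{c\log(1/\epsilon)})$. Thus Theorem~\ref{thm:NV} can be witnessed by instances of exponential length but not of polynomial length, and each additional sample costs the adversary one more exponentiation. As a by-product, the best guarantee that is independent of $n$ equals $v_m=1/e-(1+o(1))/(2em)$ when $R=\infty$. The bounds of~\cite{YK} place its distance from $1/e$ between $\Omega(e^{-2m})$ and $O(m^{-1/4})$.

Our results have two limitations. We do not determine the expression at the top of the tower in Corollary~\ref{cor}. Also, the policy in Theorem~\ref{thm:lower} comes from the minimax theorem, and we do not give an efficient implementation.

The proof of Theorem~\ref{thm:lower} exploits a tie. When exactly $m$ sample successes lie ahead, a policy that only counts is indifferent between stopping and continuing. An adversary must preserve this tie for every way of using the positions of the successes. This forces the set of all successes to have nearly the same law after a \emph{random} one of its last $m+1$ elements is deleted. The main difficulty is to pass from this average to each individual deletion, because the adversary may treat the very end of the instance differently from the rest. We do so by polynomial extrapolation, with an error that remains small relative to rare events in the past. A stepping-up argument then shows that such a random set does not fit into a short instance.

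\subsection{Related work}
Correa et al.~\cite{CCFOT} studied the adversarial order secretary problem in which each element is revealed in advance with probability $p$. They proved that using the $k$th largest revealed value as a threshold is optimal for $k=\lfloor1/(1-p)\rfloor$, with guarantee $kp^k(1-p)$. For $p=m/(m+1)$ this equals $v_m$. The constant $v_m$ and the counting policy of Section~\ref{sec:basic} thus come from their work. In our model, several successes can also share a trial.

The closest work in spirit is that of Gravin, Sun, and Tang~\cite{GST} on \emph{cardinal complexity}, the range of input values needed to make comparison-based algorithms nearly optimal. They gave a universal construction whose tower height grows with the number of elements. They also showed that towers are necessary for a die guessing game, whereas a single exponential suffices for the game of googol. Our Lemma~\ref{lem:hide} is a sequential version of their construction in which the height does not depend on the number of elements. A similar recursion appears in~\cite{BNSV}. In die guessing, the player is rewarded for identifying which element was deleted. Our argument starts from a single average of the deletions, so their lower bound does not apply directly.

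Lemma~\ref{lem:potential} uses the function $\delta$ from the stepping-up lemma of Ramsey theory~\cite{EHR}. Polynomial extrapolation of Poisson mixtures is a familiar tool in estimating the unseen~\cite{WY}. Other recent work treats the last success problem with identical unknown probabilities~\cite{P26} and the single sample secretary problem in random order~\cite{Li}. We are not aware of earlier results on the rate of convergence of $V_{m,R}(n)$.

\section{Preliminaries}
\subsection{Model}
We write $[n]=\{1,\dots,n\}$ and $u=1/(m+1)$. An instance $(p_1,\dots,p_n)$ generates a table with $m+1$ rows and $n$ columns. Its cells are independent, and each cell in column $i$ is a success with probability $p_i$. One row is the \emph{actual} sequence, and the other $m$ rows are the \emph{samples}. A policy sees all samples in advance, reads the actual sequence from left to right, and wins if it stops on the last actual success. It loses if there is no actual success. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $m$.

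\subsection{Basic observation}\label{sec:basic}
Order the cells column by column, using an independent uniformly random order within each column. The \emph{counting policy} stops at the first actual success that is followed by at most $m-1$ sample successes in this order. For $m=1$, this is the policy called FLSR in~\cite{YK}.

\begin{lemma}\label{lem:count}
Condition on the number of successes in each column, and let $N$ be their total.
\begin{enumerate}
\item[(a)] If $N\ge m+1$, the counting policy wins with probability at least $v_m$. If, in addition, the last nonempty column has two or more successes, it wins with probability at least $v_m+c$ for a constant $c>0$.
\item[(b)] If $N=m$, it wins with probability at least $(1+1/m)v_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Number the last $m+1$ successes $1,\dots,m+1$ from the end, and group them into blocks by column. The policy wins if exactly one of them is actual and its number is at most $m$. The rows of the successes in a column form a uniformly random sequence of distinct rows, independently across columns. Hence this event has probability
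\begin{equation}\label{eq:count}
u\sum_{i=1}^m\ \prod_{b\not\ni i}(1-u|b|),
\end{equation}
where $b$ ranges over the blocks. If there is only one block, this equals $mu>v_m$.

Otherwise, let $x_j\in[m]$ be $m$ minus the number of elements smaller than $j$ in the block of $j$. Then $1-u|b|=\prod_{j\in b}(1+1/x_j)^{-1}$. Let $e_j$ be the number of $i\in[m]$ outside the block of $j$. We have $e_j\le x_j-1$ for $j\le m$, and $e_{m+1}=x_{m+1}$. Both $(1+1/x)^{x-1}$ and $(1+1/x)^x$ are strictly increasing. By the AM-GM inequality, \eqref{eq:count} is at least
\[
mu\prod_{j=1}^{m+1}\Big(1+\frac1{x_j}\Big)^{-e_j/m}
\ge mu\Big(1+\frac1m\Big)^{-(m(m-1)+m)/m}=v_m .
\]
If successes $1$ and $2$ share a block, then $x_2<m$ and the inequality is strict. There are finitely many block patterns, which gives the constant $c$.

(b) The policy wins if exactly one of the $m$ successes is actual. Add an imaginary earlier column with one success. The event in (a) is then the intersection of this event with an independent event of probability $1-u$. So the policy wins with probability at least $v_m/(1-u)$.
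\end{proof}

\section{Improving the guarantee}
In this section, we prove Theorem~\ref{thm:lower}. We first consider \emph{anchored} instances, which have trials $0,1,\dots,n$ with $p_0=1$ and $p_1,\dots,p_n<1$. A policy is \emph{patient} if it stops only when at most $m$ sample successes lie in later trials. The counting policy is patient.

\begin{prop}\label{prop:anchor}
For all sufficiently large $n$, some patient policy wins with probability at least $v_m+\exp\big(-O(\sqrt{\log^{(m)}n})\big)$ on every anchored instance.
\end{prop}

There are finitely many deterministic patient policies. By the minimax theorem, it therefore suffices to prove the following statement. Fix a finitely supported prior on anchored instances and $\epsilon\in(0,1]$, and suppose that
\begin{equation}\label{eq:hard}
\text{no patient policy wins with probability greater than $v_m+\epsilon$ under this prior.}
\end{equation}
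Then $\epsilon\ge\exp\big(-O(\sqrt{\log^{(m)}n})\big)$. We assume \eqref{eq:hard} until the end of Section~\ref{sec:potential}, and we put $\xi=\epsilon^{1/4}$. Probabilities and expectations include the draw of the instance.

\subsection{A balance equation}
Let $S\subseteq\{0,\dots,n\}$ be the set of columns that contain a success. For a set $A$, let $A^{-i}$ be $A$ without its $i$th largest element, with $A^{-i}=A$ if $|A|<i$. Let $A^{(j)}$ be $A$ without its $j$ largest elements, with $A^{(j)}=\emptyset$ if $|A|\le j$. Then
\begin{equation}\label{eq:delete}
(A^{-i})^{(j)}=
\begin{cases}
A^{(j+1)}&\text{if }i\le j+1,\\
(A^{(j)})^{-(i-j)}&\text{if }i>j+1.
\end{cases}
\end{equation}
A \emph{test} is a function $F$ from subsets of $\{0,\dots,n\}$ to $[0,1]$. We write $a_j(F)=\E[F(S^{(j)})]$.

It is convenient to generate the table from a Poisson process. Let $\lambda_i=-(m+1)\ln(1-p_i)$. Cut $[0,\infty)$ into consecutive intervals of lengths $\lambda_n,\dots,\lambda_1,\lambda_0=\infty$, and let $f(t)$ be the index of the interval containing $t$. Let $t_1<t_2<\cdots$ be an independent Poisson process of rate one. Place its $j$th point in column $z_j=f(t_j)$ and in an independent uniformly random row. Declare a cell a success if it receives a point. This produces the correct law, and $S=\{z_1,z_2,\dots\}$ with $z_1\ge z_2\ge\cdots$.

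The point $t_{j+1}$ has density $\varphi_j(t)=t^je^{-t}/j!$, and the process starts afresh after it. Thus every $[0,1]$-valued function $G$ of a sequence satisfies
\begin{equation}\label{eq:kernel}
\E[G(z_{j+1},z_{j+2},\dots)]=\int_0^\infty k(t)\varphi_j(t)\,dt\qquad(j\ge0),
\end{equation}
where $k(t)=\E[G(f(t),f(t+t_1),f(t+t_2),\dots)]\in[0,1]$. We call $k$ the \emph{kernel} of $G$.

Let $\kappa_j$ be the probability that $z_1,\dots,z_j$ are not all distinct.

\begin{lemma}\label{lem:ties}
$\kappa_j=O(2^{j/2}\xi)$, uniformly in $j$.
\end{lemma}
\begin{proof}
Given $z_1=z_2$, the first two points lie in different rows with probability $1-u$. Since column $0$ has $m+1$ successes, Lemma~\ref{lem:count}(a) and \eqref{eq:hard} give $\Pr[z_1=z_2]=O(\epsilon)$. Let $k$ be the kernel of $\one[z_1=z_2]$. By \eqref{eq:kernel}, the Cauchy--Schwarz inequality, and $k^2\le k$,
\[
\Pr[z_{j+1}=z_{j+2}]^2\le\int_0^\infty k(t)e^{-t}dt\int_0^\infty\frac{t^{2j}e^{-t}}{(j!)^2}dt
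=\binom{2j}{j}\Pr[z_1=z_2].
\]
A union bound gives $\kappa_j=O(2^j\sqrt\epsilon)$. The lemma follows from $\kappa_j\le\sqrt{\kappa_j}$.
\end{proof}

\begin{lemma}\label{lem:balance}
Every test $F$ satisfies $\E[F(S)]=u\sum_{i=1}^{m+1}\E[F(S^{-i})]+O(\xi)$.
\end{lemma}
\begin{proof}
Call an actual success \emph{eligible} if at most $m$ sample successes lie in later trials. Consider the following patient policy. At the first eligible success, let $U$ be the set of columns in which it has seen a success, including the samples. If exactly $m$ sample successes lie ahead, then with probability $F(U)$ it skips this success and stops at the next actual one. In all other cases it stops immediately.

Condition on the sequence $(z_j)$, and suppose that $z_1>\dots>z_{m+4}$. Each of the columns $z_1,\dots,z_{m+3}$ then has one success, which is actual with probability $u$, independently. We consider two disjoint ways of winning.
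\begin{itemize}
\item For some $i\in[m+1]$, the only actual success among $z_1,\dots,z_{m+2}$ is $z_i$. This has probability $uv_m$ for each $i$. The policy wins unless $i=m+1$ and it skips. When $i=m+1$, we have $U=S$.
\item For some $i\in[m+1]$, the only actual successes among $z_1,\dots,z_{m+3}$ are $z_i$ and $z_{m+2}$. This has probability $u^2v_m$ for each $i$. Here $U=S^{-i}$, and the policy wins if it skips.
\end{itemize}
The overall winning probability is therefore at least
\[
v_m+uv_m\,\E\Big[u\sum_{i=1}^{m+1}F(S^{-i})-F(S)\Big]-\kappa_{m+4}.
\]
By \eqref{eq:hard} and Lemma~\ref{lem:ties}, the expectation is at most $O(\xi)$. Replacing $F$ by $1-F$ gives the opposite inequality.
\end{proof}

Applying this lemma to $A\mapsto F(A^{(j)})$ and using \eqref{eq:delete}, we obtain
\begin{equation}\label{eq:shift}
a_{j+1}(F)=a_j(F)+O(\xi)\qquad\text{uniformly in }j\ge m.
\end{equation}

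\subsection{Extrapolating to the end of the sequence}
To separate the deletions in Lemma~\ref{lem:balance}, we need a version of \eqref{eq:shift} for $j<m$. We obtain it from \eqref{eq:kernel} by approximating $\varphi_0$ with a combination of $\varphi_m,\varphi_{m+1},\dots$. Let $d$ be a positive integer, to be chosen later. No implied constant depends on $d$.

\begin{lemma}\label{lem:poly}
There is a polynomial $H(t)=1+\sum_{j=m}^{2md}c_jt^j/j!$ such that
\[
\int_0^\infty|H(t)|e^{-t/2}dt\le\frac{2m^2}{d}
\qquad\text{and}\qquad\sum_j|c_j|\le2e^{4md}.
\]
\end{lemma}
\begin{proof}
The Laguerre polynomials $L_i(x)=\sum_j\binom ij(-x)^j/j!$ are orthonormal for the weight $e^{-x}$ on $[0,\infty)$, where they satisfy $|L_i(x)|\le e^{x/2}$~\cite{Sz}. Let $P(t)=\frac1d\sum_{i=0}^{d-1}L_i(t/(2m))$. Then
\[
P(0)=1,\qquad|1-P(t)^2|\le e^{t/(2m)},\qquad\int_0^\infty P(t)^2e^{-t/(2m)}dt=\frac{2m}d .
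\]
The polynomial $H=1-(1-P^2)^m=P^2\sum_{i=0}^{m-1}(1-P^2)^i$ has the required form. It satisfies $|H(t)|e^{-t/2}\le mP(t)^2e^{-t/(2m)}$, which proves the first bound.

If we replace the coefficients of $P$ by their absolute values, its value at $t\ge0$ is at most $\sum_j(dt/(2m))^j/(j!)^2\le e^{2\sqrt{dt/(2m)}}$. Hence $\sum_j|c_j|t^j/j!\le e^{\sqrt{8mdt}}\le e^{4md+t/2}$. Integrating against $e^{-t}$ proves the second bound.
\end{proof}

The error $1/d$ alone would be too large for our purpose. The next lemma shows that it scales with the probability of any event in the past on which the test is supported. For a test $\Phi$, put
\[
\Delta(\Phi)=\frac{a_m(\Phi)}{d}+e^{5md}\xi .
\]

\begin{lemma}\label{lem:extra}
Let $K\in\{m+1,m+2\}$, and let $F,\Phi$ be tests with $F(A)\le\Phi(A^{(K)})$ for all $A$. Then $a_j(F)=a_m(F)+O(\Delta(\Phi))$ for $0\le j\le m$.
\end{lemma}
\begin{proof}
It suffices to prove the case $j=0$ for all $m+1\le K\le2m+2$. The other cases follow by applying it to $A\mapsto F(A^{(j)})$, with $K+j$ in place of $K$, and using \eqref{eq:shift}.

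Let $k$ be the kernel of $G(y_1,y_2,\dots)=F(\{y_1,y_2,\dots\})\one[y_1>\dots>y_{K+1}]$, and let $k'$ be the kernel of $\Phi(\{y_1,y_2,\dots\})$. Put $b_j=\int k\varphi_j$. By \eqref{eq:kernel}, we have $|b_j-a_j(F)|\le\kappa_{j+K+1}$ and $\int k'\varphi_j\le a_j(\Phi)+\kappa_{j+1}$. Lemma~\ref{lem:ties} and \eqref{eq:shift} then give $b_0=a_0(F)+O(\xi)$ and, for $j\ge m$,
\begin{equation}\label{eq:bj}
b_j=a_m(F)+O(2^{j/2}\xi),\qquad\int k'\varphi_j\le a_m(\Phi)+O(2^{j/2}\xi).
\end{equation}

Since $G(y_1,y_2,\dots)\le\Phi(\{y_{K+1},y_{K+2},\dots\})$, conditioning on $t_K$ yields
\[
k(t)\le\int_t^\infty k'(s)\varphi_{K-1}(s-t)\,ds .
\]
For $s\ge t$, we have
\[
\varphi_{K-1}(s-t)\le\frac{s^{K-1}e^{-(s-t)/2}}{(K-1)!}
=e^{t/2}\sum_{j\ge0}2^{-j}\binom{j+K-1}{j}\varphi_{j+K-1}(s).
\]
As $K-1\ge m$, the bound \eqref{eq:bj} applies to every term, and the resulting series converges. Thus $k(t)=O(e^{t/2}(a_m(\Phi)+\xi))$. We also have $a_m(F)\le a_{m+K}(\Phi)=a_m(\Phi)+O(\xi)$.

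Now consider the identity
\[
b_0-a_m(F)=\int_0^\infty H(t)\big(k(t)-a_m(F)\big)e^{-t}dt-\sum_{j=m}^{2md}c_j\big(b_j-a_m(F)\big).
\]
By Lemma~\ref{lem:poly}, the integral is $O((a_m(\Phi)+\xi)/d)$. By the same lemma and \eqref{eq:bj}, the sum is $O(e^{4md}2^{md}\xi)$. Both are $O(\Delta(\Phi))$.
\end{proof}

We can now treat each deletion separately. Let $W=S^{(m)}$.

\begin{lemma}\label{lem:each}
Let $F,\Phi$ be tests with $F(A)\le\Phi(A^{(m+1)})$ for all $A$. Then, for every $i\in[m+1]$,
\[
\E[F(W^{-i})]=\E[F(W)]+O(\Delta(\Phi)).
\]
\end{lemma}
\begin{proof}
Let $F_i(A)=F(A^{-i})$, so that $F_i(A)\le\Phi(A^{(m+2)})$. We show $a_m(F_i)=a_m(F)+O(\Delta(\Phi))$ by induction on $i$. The case $i=1$ is \eqref{eq:shift}. For $i\ge2$, put $j=m+1-i$ and apply Lemma~\ref{lem:balance} to $A\mapsto F(A^{(j)})$. By \eqref{eq:delete},
\[
a_j(F)=(j+1)u\,a_j(F_1)+u\sum_{l=2}^{i}a_j(F_l)+O(\xi).
\]
By Lemma~\ref{lem:extra}, we may replace $a_j$ by $a_m$ at a cost of $O(\Delta(\Phi))$. The weights on the right sum to one, and $F_i$ has weight $u$. The claim for $i$ thus follows from the claims for $1,\dots,i-1$.
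\end{proof}

\subsection{A decreasing potential}\label{sec:potential}
We next construct a potential with $O(\log^{(m)}n)$ values that tends to decrease whenever the deletions are indistinguishable. For an increasing tuple $x=(x_0,\dots,x_{m+1})$, let $\partial_ix$ be $x$ without $x_i$. We think of $\partial_{m+1}x$ as an old window and of $\partial_0x$ as the window one step later. A finite measure $\nu$ on such tuples is \emph{$\eta$-balanced} if
\[
|\nu(\partial_ix\in\mathcal A)-\nu(\partial_jx\in\mathcal A)|\le\eta
\qquad\text{for all }i,j\in[m+1]\text{ and all sets }\mathcal A.
\]

\begin{lemma}\label{lem:potential}
Let $m\ge1$ and $n\ge\tow_m(0)$. There are an integer $D\le m!\,(1+\log^{(m)}n)$ and a map $\psi$ from increasing $(m+1)$-tuples in $\{0,\dots,n\}$ to $[D]$ such that, for every $\eta$-balanced $\nu$ and every integer $h$,
\begin{equation}\label{eq:cross}
\nu\big(\psi(\partial_{m+1}x)\le h\le\psi(\partial_0x)\big)=O(\eta).
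\end{equation}
\end{lemma}
\begin{proof}
Put $n'=\lfloor\log n\rfloor$. For $a<b$, let $\delta(a,b)\in\{0,\dots,n'\}$ be the position of the most significant binary digit in which $a$ and $b$ differ. For $a<b<c$,
\[
\delta(a,b)\ne\delta(b,c)\qquad\text{and}\qquad\delta(a,c)=\max\{\delta(a,b),\delta(b,c)\}.
\]
For an increasing tuple $y$, let $\delta(y)$ be the sequence of the values of $\delta$ on consecutive entries. We write $\delta(x)=(\delta_1,\dots,\delta_{m+1})$. Deleting $x_i$ for $i\in[m]$ removes the smaller of $\delta_i,\delta_{i+1}$ from this sequence, and deleting $x_{m+1}$ removes $\delta_{m+1}$.

We use induction on $m$. For $m=1$, let $\psi=\delta+1$. For every integer $g$,
\[
\nu(\delta_1\le g<\delta_2)=\nu(\delta(x_0,x_1)\le g)-\nu(\delta(x_0,x_2)\le g)\le\eta .
\]
Since $\delta_1\ne\delta_2$, the event in \eqref{eq:cross} is covered by the cases $g=h-1$ and $g=h-2$.

Let $m\ge2$, and take $\psi'$ and $D'$ from the lemma for $m-1$ and $n'$. For an $(m+1)$-tuple $y$, let $e\in\{0,\dots,m-1\}$ be the number of descents of $\delta(y)$, and define
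\[
\psi(y)=eD'+
\begin{cases}
\psi'(\delta(y))&\text{if }e=0,\\
\psi'(n'-\delta(y))&\text{if }e=m-1,\\
1&\text{otherwise},
\end{cases}
\]
where the subtraction is entrywise. Then $D=mD'$ satisfies the stated bound. We split the event in \eqref{eq:cross} into four cases according to the shape of $\delta(x)$.

\emph{(i) $\delta(x)$ has a peak}, that is, $\delta_{j-1}<\delta_j>\delta_{j+1}$ for some $2\le j\le m$. Let $\mathcal A$ be the set of tuples $(y_0,\dots,y_m)$ with $\delta(y_{j-2},y_{j-1})>\delta(y_{j-1},y_j)$. Then
\[
\partial_{j-1}x\in\mathcal A\iff\max\{\delta_{j-1},\delta_j\}>\delta_{j+1},\qquad
\partial_jx\in\mathcal A\iff\delta_{j-1}>\max\{\delta_j,\delta_{j+1}\}.
\]
The second condition implies the first, and a peak at $j$ satisfies only the first. Hence the set $\Pi$ of tuples $x$ with a peak has $\nu(\Pi)\le(m-1)\eta$.

\emph{(ii) $\delta(x)$ has no peak and is not monotone.} It then begins with a descent and ends with an ascent. So $\delta(\partial_0x)$ has one descent fewer than $\delta(\partial_{m+1}x)$, and $\psi(\partial_0x)<\psi(\partial_{m+1}x)$. The event does not occur.

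\emph{(iii) $\delta(x)$ is increasing.} Let $I$ be the set of such $x$. For $i\in[m+1]$, let $I_i\supseteq I$ be the set of $x$ for which $\delta(\partial_ix)$ is increasing. Since $I_{m+1}\subseteq I\cup\Pi$,
\[
\nu(I_i\setminus I)\le\nu(I_{m+1})+\eta-\nu(I)\le m\eta .
\]
For $x\in I$, put $x'=(x'_0,\dots,x'_m)=\delta(x)$. Then $\partial_lx'=\delta(\partial_{l+1}x)$ for $l\in[m]$. For any set $\mathcal A$ of increasing tuples, the difference
\[
\nu\big(\delta(\partial_{l+1}x)\in\mathcal A\big)-\nu\big(x\in I,\ \partial_lx'\in\mathcal A\big)
\]
thus lies in $[0,m\eta]$. Hence the image of $\nu|_I$ under $x\mapsto x'$ is $(m+1)\eta$-balanced. On $I$, the event reads $\psi'(\partial_mx')\le h\le\psi'(\partial_0x')$, and it has measure $O(\eta)$ by induction.

\emph{(iv) $\delta(x)$ is decreasing.} Define $J$ and $J_i$ in the same way, and put $x'=n'-\delta(x)$ for $x\in J$. Now $\partial_lx'=n'-\delta(\partial_lx)$ for $l\in[m]$. If $m\ge3$, then $x\in J_1$ implies $\delta_m>\delta_{m+1}$, so $J_1\subseteq J\cup\Pi$. As in (iii), the image of $\nu|_J$ is $(m+1)\eta$-balanced.

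If $m=2$, consider $x\notin J\cup\Pi$, which satisfies $\delta_2<\delta_3$. If either of $\delta(\partial_1x)$ and $\delta(\partial_2x)$ is decreasing, then $\delta_1>\delta_3$ and both equal $(\delta_1,\delta_3)$. For any set $\mathcal A$ of increasing pairs, these $x$ therefore contribute equally to $\nu(n'-\delta(\partial_lx)\in\mathcal A)$ for $l=1$ and $l=2$. So the image of $\nu|_J$ is $2\eta$-balanced.

For either range of $m$, the induction hypothesis with threshold $h-(m-1)D'$ bounds the measure of the event on $J$ by $O(\eta)$.
\end{proof}

We now show that, if $\epsilon$ were too small, the potential would fall below its smallest value with positive probability.

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
Take $\psi$ from Lemma~\ref{lem:potential}. Enlarging its range if necessary, let $D=\lfloor m!\,(1+\log^{(m)}n)\rfloor$, and set $d=\lceil\sqrt D\rceil$. For a set $A$, let $\psi(A)$ be the value of $\psi$ on its $m+1$ largest elements, with $\psi(A)=\infty$ if $|A|\le m$. Let $\mathcal B_T$ contain all sets if $T\le0$, and define
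\[
\mathcal B_{T+1}=\{A\mid A^{(1)}\in\mathcal B_T\text{ and }\psi(A)\le D-T\}\qquad(0\le T\le D).
\]
Put $\beta_T=\Pr[W\in\mathcal B_T]$. Since $\psi\ge1$, we have $\beta_{D+1}=0$.

Let $1\le T\le D$. If $W^{(1)}\in\mathcal B_T$ but $W\notin\mathcal B_{T+1}$, then
\begin{equation}\label{eq:fail}
|W|\ge m+2,\qquad W^{(m+2)}\in\mathcal B_{T-m-1},\qquad\psi(W^{(1)})\le D-T+1\le\psi(W).
\end{equation}
Let $\nu$ be the unnormalized law of the $m+2$ largest elements of $W$ on the event given by the first two conditions. Let $\Phi$ be the indicator of $\mathcal B_{T-m-1}$. For a set $\mathcal A$ of tuples, consider the test
\[
F(A)=\one[\,|A|\ge m+1\text{ and its $m+1$ largest elements form a tuple in }\mathcal A\,]\,\Phi(A^{(m+1)}).
\]
For $i\in[m+1]$, we have $\E[F(W^{-i})]=\nu(\partial_{m+2-i}x\in\mathcal A)$. Thus $\nu$ is $O(\Delta(\Phi))$-balanced by Lemma~\ref{lem:each}, and \eqref{eq:fail} has probability $O(\Delta(\Phi))$ by Lemma~\ref{lem:potential}. Moreover, $a_m(\Phi)=\beta_{T-m-1}$, and $\Pr[W^{(1)}\in\mathcal B_T]=\beta_T+O(\xi)$ by \eqref{eq:shift}. Therefore, for a constant $C_0>0$,
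\begin{equation}\label{eq:rec}
\beta_{T+1}\ge\beta_T-\alpha\beta_{T-m-1}-\rho,
\qquad\text{where }\alpha=C_0/d\text{ and }\rho=C_0e^{5md}\xi .
\end{equation}
This also holds for $T=0$, because $\beta_1\ge1-\kappa_{2m+1}$.

For large $n$, we have $3\alpha\le1/2$ and $(1-3\alpha)^{m+1}\ge1/2$. Suppose that $\rho\le\alpha(1-3\alpha)^D$. We claim that $\beta_{T+1}\ge(1-3\alpha)\beta_T$ for $0\le T\le D$. Indeed, if this holds for all smaller indices, then $\beta_{T-m-1}\le2\beta_T$ and $\rho\le\alpha\beta_T$, so \eqref{eq:rec} gives the claim. It follows that $\beta_{D+1}>0$, a contradiction. Hence
\[
\epsilon^{1/4}=\xi>\frac{e^{-5md}}{d}\Big(1-\frac{3C_0}d\Big)^D\ge\exp\big(-O(\sqrt D)\big).\qedhere
\]
\end{proof}

\subsection{Removing the anchor}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $V_{m,R}(n)$ is non-decreasing in $R$, we may assume $R<\infty$. By continuity, it suffices to consider instances with all $p_i<1$. Let $R'\ge R$ be the sum of the odds of the instance, and let $N$ be the number of successes in its table.

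Add a virtual trial $0$ with $p_0=1$, and run the policy of Proposition~\ref{prop:anchor}, whose guarantee we denote by $v_m+\gamma$. A win in this simulation is a real win unless it occurs at trial $0$. In that case there is no real actual success, and patience implies $N\le m$. So this policy wins with probability at least $v_m+\gamma-\Pr[N\le m]$.

It now suffices to find a second policy that wins with probability at least $v_m+c\Pr[N\le m]$, where $c>0$ depends only on $m$ and $R$. Mixing the two policies in the ratio $c:1$ then guarantees $v_m+c\gamma/(1+c)$.

If $R\ge2m^2$, we use the counting policy. The probability $\Pr[N=j]$ is proportional to the $j$th elementary symmetric polynomial $e_j$ in the odds of all cells. For $j<m$, any $j$ cells miss at least two rows. Hence $(j+1)e_{j+1}\ge2R'e_j$, and so $e_{j+1}\ge4me_j$. This gives $\Pr[N<m]\le\Pr[N=m]/(3m)$. By Lemma~\ref{lem:count}, the policy wins with probability at least
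\[
v_m+\frac{v_m}m\Pr[N=m]-v_m\Pr[N<m]\ge v_m+\frac{v_m}{2m}\Pr[N\le m].
\]

If $m=1$ and $R>(\sqrt3-1)/2$, we use the ASLS policy. Yoshinaga and Kawase~\cite[proof of Theorem~4 in the arXiv version]{YK} show that it wins with probability at least $1/4+w(2R'^2+2R'-1)/4$, where $w=\prod_i(1-p_i)^2$. On the other hand, $\Pr[N\le1]=w(1+2R')$. The function $(2x^2+2x-1)/(1+2x)$ is positive and increasing for $x\ge R$, so we may take $c=(2R^2+2R-1)/(4+8R)$.
\end{proof}

\section{Constructing hard instances}
In this section, we prove Theorem~\ref{thm:upper}. We give a small success probability to a random number of trials, and we place these trials so that the positions of the last $m$ sample successes reveal almost nothing.

\subsection{Hiding the indices}
Fix integers $N,K\ge2$, and let $M_0=N$ and $M_r=2K^{M_{r-1}}$. Following the recursive idea of~\cite{GST}, we define a Markov chain $(s_a^0,\dots,s_a^m)$ for $a=0,\dots,N$. It starts at zero, and $s^0_a=a$. Given the chain up to time $a$, the increments $s^r_{a+1}-s^r_a$ for $r\in[m]$ are independent, and
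\[
s^r_{a+1}-s^r_a\quad\text{is uniform on}\quad\big[K^{M_{r-1}-s_a^{r-1}}\big].
\]
By induction on $r$, the sequence $s^r$ is strictly increasing and at most $M_r$, because its increments are bounded by distinct powers of $K$.

\begin{lemma}\label{lem:hide}
Let $0\le k\le r\le m$, and condition on the chain up to time $a$. There is a single distribution that is within total variation distance $k(k+1)/K$ of the law of $(s^r_{i_1},\dots,s^r_{i_k})$ for all $a<i_1<\dots<i_k\le N$.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Put $i_0=a$, and condition further on the entire sequences $s^0,\dots,s^{r-1}$. The differences $s^r_{i_{l+1}}-s^r_{i_l}$ for $0\le l<k$ are then independent. With $e=M_{r-1}-s^{r-1}_{i_l}$, such a difference is a uniform element of $[K^e]$ plus an independent nonnegative term of size at most $2K^{e-1}$. It is thus within distance $2/K$ of the uniform distribution on $[K^e]$.

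Consequently, up to distance $2k/K$, we can generate $(s^r_{i_1},\dots,s^r_{i_k})$ from the state at time $a$ and $(s^{r-1}_{i_1},\dots,s^{r-1}_{i_{k-1}})$, by a random map that does not depend on the indices. The induction hypothesis adds $(k-1)k/K$ to the distance.
\end{proof}

We also need the size of the construction. We have $M_1+1\le2^{2N\log K}$, and $M_r+1\le2^{M_{r-1}^2}$ for $r\ge2$. Since $\tow_r(x)^2\le\tow_r(2x)$ for $r,x\ge1$, it follows that
\begin{equation}\label{eq:size}
M_m+1\le\tow_m(2^mN\log K).
\end{equation}

\subsection{Bounding the winning probability}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p>0$ be small, and put $q=1-p$, $N=\lceil4p^{-2}\ln(1/p)\rceil$, and $K=\lceil N/p\rceil$. Suppose that $n\ge M_m+1$. Independently of the chain, draw $T$ with $\Pr[T=t]=p^2(1-p^2)^t$ for $t\ge0$. Then $\Pr[T>N]\le p^4=O(p/N)$.

Trial $1$ has success probability one, so the sum of the odds is infinite. For $1\le a\le\min\{T,N\}$, trial $1+s^m_a$ has success probability $p$, and we call $a$ its \emph{index}. All other trials have probability zero. We show that every deterministic policy wins with probability at most $v_m+O(p)$ on this random instance. The same bound then holds for randomized policies.

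For the analysis, generate a column of outcomes for every index $a\in[T]$, even if $T>N$. Let $J\subseteq[T]$ be the set of indices with at least one sample success. Let $k_a$ be the number of elements of $J$ after $a$, and let $\ell_a$ be the number of actual successes after $a$. Given $T\ge a$ and the outcomes up to $a$, the pair $(k_a,\ell_a)$ has the same law as $(k_0,\ell_0)$.

We first compute this law. Put $y_0=(1-p^2)q^m$ and $y=qy_0$. For $\ell\in\{0,1\}$,
\begin{align*}
w_k&:=\Pr[k_0=k]=p^2(q^{-m}-1)^k\sum_{t\ge0}\binom tk y_0^t,\\
w_{k,\ell}&:=\Pr[k_0=k,\ \ell_0=\ell]=p^2(q^{-m}-1)^k\sum_{t\ge0}\binom tk y^t\Big(\frac{tp}q\Big)^\ell .
\end{align*}
We have $\sum_t\binom tky^t=y^k/(1-y)^{k+1}$, $1-y_0=mp+O(p^2)$, and $1-y=(m+1)p+O(p^2)$. For $k\le m$, this yields
\begin{equation}\label{eq:w}
w_k=O(p),\qquad
\frac{w_{k,1}}{w_{k,0}}=\frac pq\cdot\frac{k+y}{1-y}\le1+O(p),\qquad
\frac{w_{m,0}}{w_m}=q^m\Big(\frac{1-y_0}{1-y}\Big)^{m+1}=v_m+O(p).
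\end{equation}
In particular, the event $\Omega=\{T\le N,\ |J|>m\}$ has probability $1-O(p)$.

When $|J|>m$, let $\sigma$ be the $(m+1)$st largest element of $J$. Since $\sigma=a$ means that $a\in J$ and $k_a=m$, we have $\Pr[\ell_a=0\mid\sigma=a]=w_{m,0}/w_m$. Hence
\begin{equation}\label{eq:main}
\Pr[\Omega,\ \ell_\sigma=0]\le v_m+O(p).
\end{equation}

Let $\tau$ be the index at which the policy stops, with $\tau=0$ for trial $1$ and $\tau=\infty$ if it never stops. Let $E_a$ be the event that $\Omega$ occurs, $\tau>a$, and $a$ is either $\sigma$ or the index of an actual success after $\sigma$. On $\Omega$,
\begin{equation}\label{eq:tele}
\one[\text{win}]\le\one[\ell_\sigma=0]+\sum_{a=1}^N\one[E_a]\big(\one[\ell_a=1]-\one[\ell_a=0]\big).
\end{equation}
Indeed, if $\tau\le\sigma$, then the sum vanishes and a win requires $\ell_\sigma=0$. If $\tau>\sigma$, the right-hand side telescopes to $\one[\tau<\infty,\ \ell_\tau=0]$.

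It remains to bound the expectation of the sum. Fix $a$. Condition on $T\ge a$, and let $\mathcal H_a$ consist of the chain and all outcomes up to index $a$. The event $E_a$ requires $k_a\le m$. When $T\le N$, it is determined by $\mathcal H_a$ together with the positions and the sample outcomes of the $k_a$ later elements of $J$.

Condition further on $T$, $J$, and all actual outcomes, where $T\le N$ and $k_a=k\le m$. The sample outcomes at the $k$ later elements of $J$ are independent of their positions, and their law depends only on $k$. By Lemma~\ref{lem:hide}, the law of the positions is within $O(1/K)$ of a law that depends only on $\mathcal H_a$ and $k$. Hence the conditional probability of $E_a$ is within $O(1/K)$ of a number $\theta_k(\mathcal H_a)\in[0,1]$. We set $\theta_k=0$ if $k>N-a$. For $\ell\in\{0,1\}$, we obtain
\[
\Pr[E_a,\ \ell_a=\ell]=\E\Big[\one[T\ge a]\sum_{k=0}^m\theta_k(\mathcal H_a)\,w_{k,\ell}\Big]+O\Big(\frac1K+\Pr[T>N]\Big).
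\]
The error is $O(p/N)$, so \eqref{eq:w} gives
\[
\Pr[E_a,\ \ell_a=1]-\Pr[E_a,\ \ell_a=0]\le O(p)\Pr[E_a,\ \ell_a=0]+O(p/N).
\]
Only $\sigma$ and the index of the last actual success can satisfy both $E_a$ and $\ell_a=0$. The sum in \eqref{eq:tele} therefore has expectation at most $O(p)$. Together with \eqref{eq:main}, this bounds the winning probability by $v_m+O(p)$.

Finally, let $L=\log^{(m)}n$ and $p=C_1\log L/\sqrt L$ for a sufficiently large constant $C_1$. Since $N\log K=O(p^{-2}\log^2(1/p))$, we have $2^mN\log K\le L$ for large $n$. By \eqref{eq:size}, the instance fits into $n$ trials.
\end{proof}

\begin{thebibliography}{99}
\bibitem{B00} F.~T. Bruss. Sum the odds to one and stop. \emph{Annals of Probability}, 28(3), 2000.
\bibitem{B03} F.~T. Bruss. A note on bounds for the odds theorem of optimal stopping. \emph{Annals of Probability}, 31(4), 2003.
\bibitem{BNSV} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.
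\bibitem{CCFOT} J.~Correa, A.~Cristi, L.~Feuilloley, T.~Oosterwijk, and A.~Tsigonias-Dimitriadis. The secretary problem with independent sampling. \emph{Management Science}, published online 2024. arXiv:2011.07869.
\bibitem{EHR} P.~Erd\H{o}s, A.~Hajnal, and R.~Rado. Partition relations for cardinal numbers. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 16, 1965.
\bibitem{GST} N.~Gravin, E.~Sun, and Z.~G. Tang. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. In \emph{FOCS}, 2023. arXiv:2204.01418.
\bibitem{Li} D.~Li. Exact tightness for single-sample max-prob prophet secretary and the two-sided game of googol. arXiv:2611.40588, 2026.
\bibitem{NV} P.~Nuti and J.~Vondr\'ak. Secretary problems: The power of a single sample. In \emph{SODA}, 2023.
\bibitem{P26} D.~Paindaveine. Stopping on the last success with unknown odds: asymptotic minimax optimality of the plug-in rule. arXiv:2604.07183, 2026.
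\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{WY} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47(2), 2019.
\bibitem{YK} T.~Yoshinaga and Y.~Kawase. The last success problem with samples. In \emph{ESA}, 2024. arXiv:2308.09356.
\end{thebibliography}
\end{document}
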